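# The Price of Partial Feedback in Contextual Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual linear optimization with partial feedback, a record shows the total or itemized cost of one decision instead of the whole cost vector. We ask by what factor this raises the sample size needed to compete with $N$ policies. For costs in a Euclidean ball, we determine the factor up to universal constants, for every polytope, every linear feedback type and every convex family of logging laws. For an arbitrary symmetric convex cost set in $\mathbb R^d$ and bandit feedback along freely chosen directions, the factor is a squared Hilbert-space factorization norm, up to $\log d$. When the decision set is symmetric and only total costs are bounded, this norm is its Banach–Mazur distance to the Euclidean ball. The logarithm is necessary, since the factor for the cube is $d/\log d$. Finally, observing $r\ge2$ totals per context lowers the factor for the cube to $d^{1/r+o(1)}$. We find the corresponding exponent for all $\ell_p$ cost sets with $1\le p\le2$.

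## 1. Introduction

Many operational decisions minimize a linear cost whose coefficients are unknown but can be predicted from context. Routing, assignment and portfolio choice are examples. Contextual linear optimization (CLO) learns such decisions from past data. In practice the data often describe only the decisions that were taken. They may give the total cost of each (*bandit feedback*) or the costs of its components (*semi-bandit feedback*).

Hu, Kallus, Mao and Wu (2024) extend induced empirical risk minimization (IERM) to such data. They replace the missing cost vector by a score and prove regret bounds that allow misspecification. The feedback enters their statistical error through a uniform bound on the score, which can grow quickly with the dimension. This leaves open how much is really lost by partial feedback, and how much of that loss better scores or better data collection could recover.

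We answer these questions. The *price* of a feedback type is the factor by which it multiplies the sample size needed under full feedback. Our contributions are as follows.

- **A formula for the price.** With costs in the Euclidean ball, as in Hu et al., the minimax regret is of order $\Gamma\sqrt{\log N/n}$ for an explicit geometric quantity $\Gamma$ (Theorem 1). With adaptive logging, semi-bandit feedback has constant price on every 0/1 polytope. Bandit feedback on the $L\times L$ grid has price at least of order $L\log L$, however the routes are logged.

- **Bandit feedback and factorization through Hilbert space.** When any direction can be probed, $\Gamma$ is the factorization norm $\gamma_2$. This norm governs the price for *every* symmetric convex cost set (Theorem 2). IERM with one fixed Gaussian logging law needs at most $O(\log d)$ times the samples of any adaptive procedure. The obstacle to a lower bound is that an observed total is an exact real number, which could encode the entire cost vector. We show that convexity of the cost set limits it to $O(\log d)$ degrees of freedom.

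- **The value of a second total.** Two totals under the same cost vector can be polynomially more useful than two totals under independent cost vectors. We find the exponent for every number of totals and every $\ell_p$ cost set with $p\le2$ (Theorem 3). Two totals have price $d^{o(1)}$ exactly when $p\ge\sqrt2$.

**Paper Organization.** Section 2 reviews the literature and Section 3 states the problem. Section 4 gives the learning methods, and Section 5 proves the main theorems. Section 6 treats several totals and Section 7 concludes. The remaining proofs are in the Electronic Companion.

## 2. Related Literature

**Contextual Linear Optimization.** Elmachtoub and Grigas (2022) and Hu, Kallus and Mao (2022) study full feedback. Hu et al. (2024) is the closest work to ours, and its bandit score is related to the slate estimator of Swaminathan et al. (2017). Benslimane et al. (2026) give on-policy methods. These papers do not determine the price of partial feedback.

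**The Price of Bandit Information.** Dani et al. (2007) raised the question for cumulative regret without contexts. Bubeck et al. (2012) and Shamir (2015) showed through particular sets that the answer depends on geometry. Erez et al. (2024) found that adaptive bandit feedback has constant price in multiclass classification. Erez and Koren (2025) obtained related results for sparse semi-bandits, and Corollary 1(i) is an instance of their phenomenon. General complexity measures are developed by Foster et al. (2021) and, for offline bandits with additive noise, by Di et al. (2026). Our model has no additive noise, so any noise must come from the cost set itself.

**Methods.** Our adaptive learner uses the exploration-by-optimization idea of Lattimore and Szepesvári (2020). The norm $\gamma_2$ and its duality are classical (Tomczak-Jaegermann 1989), and Edmonds et al. (2020) use it to characterize locally private linear queries. Trace bounds on information matrices are known for quantized samples (Acharya et al. 2020, Barnes et al. 2020). We prove one for exact linear measurements. Its proof uses masking noise, as in Price and Woodruff (2011), and a leverage argument from Cohen et al. (2015). Section 6 draws on stable sketches (Indyk 2006) and $\ell_p$ sampling (Monemizadeh and Woodruff 2010). Such samplers use polylogarithmically many measurements, whereas our number is fixed.

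## 3. Contextual Linear Optimization with Linear Feedback

### 3.1. The Problem

The decision set $\mathcal Z\subset\mathbb R^d$ is compact, convex and not a single point. The cost vector $Y$ lies in an origin-symmetric convex body $\mathcal Y$, the unit ball of a norm $\|\cdot\|_{\mathcal Y}$. A policy $\pi$ maps a context $X$ to $\mathcal Z$ and has cost $V(\pi)=\mathbb E[Y^\top\pi(X)]$.

Feedback is described by a matrix $A$, and the learner sees $AY$. For a logged decision $Z$, the bandit, semi-bandit and full cases are $A=Z^\top$, $A=\operatorname{diag}(Z)$ and $A=I$.

Let $\mathcal D$ be a convex set of permitted laws of $A$. The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d. In round $i$ the learner sees $X_i$ and picks $\mu_i\in\mathcal D$, using the past if it wishes. It draws $A_i\sim\mu_i$ with fresh randomness and sees $A_iY_i$. The case $\mathcal D=\{\mu\}$ is offline learning under a known, context-independent logging law.

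The minimax regret is
$$
\mathcal R=\sup_{|\Pi|\le N}\ \inf_{\hat\pi}\ \sup_{\text{laws of }(X,Y)}\Big\{\mathbb E\,V(\hat\pi)-\min_{\pi\in\Pi}V(\pi)\Big\}.
$$
The first supremum includes the context space. The infimum covers all randomized procedures, whose output need not lie in $\Pi$. Write
$$
\tau=\frac{\log N}{n},\qquad \mathcal H=\frac{\mathcal Z-\mathcal Z}{2},\qquad \sigma=\max_{h\in\mathcal H,\,y\in\mathcal Y}h^\top y .
$$
Full feedback gives $\mathcal R\asymp\sigma\sqrt\tau$ (Remark 1). We therefore define the price as $\mathcal R^2/(\sigma^2\tau)$.

### 3.2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $\|u\|_Q^2=u^\top Qu$. Let
$$
\mathcal M=\operatorname{conv}\{hh^\top:h\in\mathcal H\},\qquad \mathcal S=\operatorname{conv}\{yy^\top:y\in\mathcal Y\}.
$$
We use two classical theorems.

- *Minimax theorem* (Fan 1953). Suppose $F(a,b)$ is continuous and concave in $a$ on a compact convex set, and convex in $b$ on a convex set. Then $\max_a\inf_bF=\inf_b\max_aF$.
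- *Optimal design* (Kiefer and Wolfowitz 1960). If a compact set $K$ spans a $k$-dimensional space, some $M_0\in\operatorname{conv}\{uu^\top:u\in K\}$ has that space as its range and satisfies $u^\top M_0^\dagger u\le k$ on $K$.

If $\mathcal H$ and all feedback rows lie in a subspace, we project $Y$ onto it and let $d$ be its dimension. We then choose coordinates in which the optimal design matrix of $\mathcal Y$ is $I/d$. The Euclidean ball already has this form. For all $S\in\mathcal S$,
$$
I/d\in\mathcal S,\qquad \operatorname{tr}S\le1,\qquad \|S^{1/2}u\|_{\mathcal Y}\le\|u\|. \tag{1}
$$
The last inequality holds because $a^\top Sa\le1$ for $a$ in the polar of $\mathcal Y$. In particular $\|u\|\le\|u\|_{\mathcal Y}\le\sqrt d\,\|u\|$.

## 4. Scores and Learning Methods

### 4.1. Two Complexity Measures

For $S\succ0$ define
$$
J_A(S)=A^\top(ASA^\top)^\dagger A,\qquad J_\mu(S)=\mathbb E_{A\sim\mu}J_A(S).
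$$
The matrix $S^{1/2}J_A(S)S^{1/2}$ is the orthogonal projection onto the row space of $AS^{1/2}$. Hence $J_ASJ_A=J_A\preceq S^{-1}$. Also, $v^\top J_A(S)v$ is the supremum of $(a^\top v)^2/a^\top Sa$ over the row space of $A$. So $J_A(S)$ decreases as $S$ increases.

**Assumption 1 (Coverage).** Some $\mu_0\in\mathcal D$ has $J_{\mu_0}(I)\succeq\lambda I$, where $0<\lambda\le1$.

Define
$$
\Gamma^2=\sup_{M\in\mathcal M,\ 0\prec S\in\mathcal S}\ \inf_{\mu\in\mathcal D}\operatorname{tr}\big(MJ_\mu(S)^{-1}\big),
\qquad
\gamma_2=\inf_{Q\succ0}\ \max_{y\in\mathcal Y}\|y\|_Q\,\max_{h\in\mathcal H}\|h\|_{Q^{-1}},
$$
where $\mu$ ranges over laws with $J_\mu(S)$ invertible. Thus $\gamma_2$ is the least cost of factoring the pairing $h^\top y$ through a Euclidean space. Since $J_\mu(S)\preceq S^{-1}$, we always have $\Gamma\ge\sigma$.

We call the feedback *unrestricted bandit feedback* if $\mathcal D$ consists of all laws of a single row. Rescaling a row does not change what it reveals. So this case arises when $0$ is interior to $\mathcal Z$ and any feasible decision can be logged, as with long–short portfolios. It also arises on any polytope when fractional decisions can be logged and costs are reported relative to a benchmark in the relative interior.

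**Lemma 1.** We have $\gamma_2=\max_{M\in\mathcal M,S\in\mathcal S}\|M^{1/2}S^{1/2}\|_*$. Under unrestricted bandit feedback, $\Gamma=\gamma_2$.

### 4.2. The Learners

**Lemma 2.** Under Assumption 1, for each $M\in\mathcal M$ there is a random pair $(A,W)$ such that the law of $A$ lies in $\mathcal D$, the vector $Wy$ can be computed from $Ay$, and
$$
\mathbb EW=I,\qquad \|W\|\le4d/\lambda,\qquad \max_{y\in\mathcal Y}\mathbb E\|Wy\|_M^2<5\Gamma^2 .
$$
Finitely many such laws suffice for all $M$.

**Weighted learner.** Start with the uniform law $q_1$ on $\Pi$. In round $i$, let $\bar z_i$ and $4M_i$ be the mean and covariance of $\pi(X_i)$ under $\pi\sim q_i$. Then $M_i\in\mathcal M$. Draw $(A_i,W_i)$ from Lemma 2 for $M_i$, and set
$$
\hat c_i(\pi)=(\pi(X_i)-\bar z_i)^\top W_iY_i,\qquad q_{i+1}(\pi)\propto q_i(\pi)e^{-\eta\hat c_i(\pi)},\qquad \eta=\frac{\sqrt{\tau/20}}{\Gamma}.
$$
Output a draw from $n^{-1}\sum_iq_i$.

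**Gaussian IERM.** Under unrestricted bandit feedback, take $Q$ attaining $\gamma_2$ within a factor of two. Log a positive multiple of $g_i\sim N(0,Q)$, and form the score $\hat Y_i=Q^{-1}g_i\,g_i^\top Y_i$. Minimize $\sum_i\hat Y_i^\top\pi(X_i)$ over $\Pi$. This is the inverse spectral weighting method of Hu et al. (2024) for a particular logging law.

## 5. Theoretical Analysis

### 5.1. Main Theorems

Let $t_{\mathcal Y}=\sup_{S\in\mathcal S}(\mathbb E\|S^{1/2}g\|_{\mathcal Y}^2)^{1/2}\ge1$, where $g$ is standard Gaussian. This is the Gaussian type-2 constant. It equals $1$ for the Euclidean ball and is $O(\sqrt{\log(ed)})$ for the cube. Throughout, $N\ge(20d)^4$, and $c,C$ denote universal positive constants unless stated otherwise.

**Theorem 1.** Suppose Assumption 1 holds and $n\ge8d^3\lambda^{-2}\log N$. For every $\mathcal Z$, $\mathcal Y$ and $\mathcal D$,
$$
\frac{c}{t_{\mathcal Y}}\,\Gamma\sqrt{\frac{\log N}{n}}\ \le\ \mathcal R\ \le\ 9\,\Gamma\sqrt{\frac{\log N}{n}} .
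$$
In particular, the price is of order $\Gamma^2/\sigma^2$ when $\mathcal Y$ is the Euclidean ball.

The constant $t_{\mathcal Y}$ can be of order $\sqrt d$. The next theorem does not involve it.

**Theorem 2.** Suppose $n\ge d^2\log N$. For every $\mathcal Z$ and $\mathcal Y$, under unrestricted bandit feedback,
$$
\frac{c}{\sqrt{\log(ed)}}\,\gamma_2\sqrt{\frac{\log N}{n}}\ \le\ \mathcal R\ \le\ C\,\gamma_2\sqrt{\frac{\log N}{n}} .
$$
Gaussian IERM attains the upper bound for every $n$.

The upper bounds allow arbitrary misspecification. The lower bounds hold even when $\Pi$ is induced by $N$ linear cost models, one of which is correct. They therefore also apply to estimate-then-optimize methods.

### 5.2. Consequences

**Corollary 1 (Euclidean costs).** Let $\mathcal Y$ be the Euclidean ball, so that $\sigma$ is half the diameter of $\mathcal Z$.

1. If each coordinate of $Y$ is revealed by some decision and logging is unconstrained, then $\Gamma=\sigma$. This covers semi-bandit feedback on every 0/1 polytope.
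2. Under bandit feedback, $\Gamma^2\ge\frac14\dim(\mathcal Z)\operatorname{dist}(0,\operatorname{aff}\mathcal Z)^2$ for every $\mathcal D$ satisfying Assumption 1. For monotone paths across the $L\times L$ grid, the price is at least $cL\log L$.
3. If the totals of two feasible, possibly fractional, decisions are observed under the same $Y$, then a fixed logging law gives $\mathcal R\le C\sigma\sqrt\tau$ on every polytope.

For example, consider $d$ parallel routes under uniform logging. The inverse propensity score has norm up to $d$, whereas $\Gamma=\sqrt d/2$. Adaptive logging lowers $\Gamma$ to $1/\sqrt2$.

**Corollary 2 (Bounded totals).** Let $\mathcal Z$ be an origin-symmetric body, and let $\mathcal Y=\{y:|y^\top z|\le1\text{ on }\mathcal Z\}$. Let $\delta_{\mathcal Z}$ be the Banach–Mazur distance from $\mathcal Z$ to the Euclidean ball. For $n\ge d^2\log N$, the price of unrestricted bandit feedback lies between $c\,\delta_{\mathcal Z}^2/\log(ed)$ and $C\delta_{\mathcal Z}^2$.

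Indeed, here $\sigma=1$ and the definition of $\gamma_2$ is that of $\delta_{\mathcal Z}$.

### 5.3. Proof of Main Theorems

**Upper bound in Theorem 1.** By (1), $\max_{\mathcal H}\|h\|\le\sqrt d\,\sigma\le\sqrt d\,\Gamma$. So $|\hat c_i|\le8d^{3/2}\Gamma/\lambda$, and the condition on $n$ gives $\eta|\hat c_i|\le1$. For any fixed $\pi^*\in\Pi$, the exponential weights inequality yields
$$
\sum_i\big(\mathbb E_{\pi\sim q_i}\hat c_i(\pi)-\hat c_i(\pi^*)\big)\le\frac{\log N}{\eta}+\eta\sum_i4\|W_iY_i\|_{M_i}^2 .
$$
Take expectations, apply Lemma 2 and divide by $n$. The regret is at most $\tau/\eta+20\eta\Gamma^2\le9\Gamma\sqrt\tau$.

**Upper bound in Theorem 2.** The Gaussian score is unbiased for $Y$. Given $(X,Y)$, the variable $h^\top\hat Y$ is a product of two centered Gaussians with standard deviations $\|h\|_{Q^{-1}}$ and $\|Y\|_Q$. So every score difference between two policies has subexponential norm at most $C\gamma_2$. Bernstein's inequality and a union bound give expected regret at most $C\gamma_2(\sqrt\tau+\tau)$. For $\tau>1$, use the trivial bound $2\sigma\le2\gamma_2$.

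Both lower bounds rest on the following reduction. Write $AP$ for the law of $AY$ when $Y\sim P$.

**Lemma 3.** Let $T$ be a $d\times d$ matrix. For $\|\theta\|^2\le2d$, let $P_\theta$ be a law on $\mathcal Y$ with mean $T\theta$, and let $P_\circ$ be any law on $\mathbb R^d$. Suppose that each $\mu\in\mathcal D$ has a matrix $K_\mu\succeq0$ with $\operatorname{tr}K_\mu\le1$ and
$$
\mathbb E_{A\sim\mu}\mathrm{KL}(AP_\theta\,\|\,AP_\circ)\le\frac{\tau}{40}\big(1+\theta^\top K_\mu\theta\big). \tag{2}
$$
Then $\mathcal R\ge\frac13\|M^{1/2}T\|_*$ for every $M\in\mathcal M$.

*Proof.* **Step I: The instances.** Let $M'$ be the average of $M$ and the optimal design matrix of $\mathcal H$. Put $G=\|M'^{1/2}T\|_*\ge\|M^{1/2}T\|_*/\sqrt2$. Take a symmetric, finitely supported $H\in\mathcal H$ with second moment $M'$. Choose an orthogonal $U$ with $\operatorname{tr}(M'^{1/2}TU)=G$, and set $\theta=U(M'^{\dagger})^{1/2}H$. Then
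$$
\|\theta\|^2\le2d,\qquad \mathbb E\theta\theta^\top\preceq I,\qquad \mathbb E[H^\top T\theta]=G .
$$
The context is a list $X=(\theta_1,\dots,\theta_N)$ of independent copies of $\theta$. In instance $j$, the law of $Y$ given $X$ is $P_{\theta_j}$. Let $\Pi$ consist of the plug-in policies of the models $X\mapsto T\theta_j$. By the symmetry of $\theta$, the optimal cost in each instance is $-G^*$, where
$$
G^*=\mathbb E\max_{h\in\mathcal H}h^\top T\theta\ge G .
$$

**Step II: The true instance rarely stands out.** Fix a learner. Let $\mathbb P_\circ$ be the law of the experiment in which $Y\sim P_\circ$ independently of $X$. Let $\Lambda_{j,i}$ be the likelihood ratio of instance $j$ to $\mathbb P_\circ$ after $i$ rounds. Let $s_j$ be the first $i$ with $\Lambda_{j,i}\ge\sqrt N$, and put $w_{j,i}=\Lambda_{j,i}\mathbb 1\{s_j>i\}/N$. Then
$$
\mathbb E_\circ\sum_jw_{j,i}\le1,\qquad \mathbb E_\circ\sum_jw_{j,i}^2\le N^{-1/2}. \tag{3}
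$$
The next context is independent of these weights. Centering the terms and bounding the fluctuation in Frobenius norm gives
$$
\mathbb E_\circ\Big\|\sum_jw_{j,i}\theta_j\theta_j^\top\Big\|\le1+2dN^{-1/4}\le2 .
$$
This bounds $\mathbb E_\circ\sum_jw_{j,i}\theta_j^\top K_\mu\theta_j$, even when $\mu$ depends on that context. The chain rule, a change of measure and (2) now give
$$
\frac1N\sum_j\mathbb E_j\log\Lambda_{j,s_j\wedge n}\le\frac{3n\tau}{40}=\frac{3\log N}{40}.
$$
Since $x\log x\ge-1/e$, the $j$th term is at least $\frac12\mathbb P_j(s_j\le n)\log N-1/e$. As $\log N>11$, it follows that $N^{-1}\sum_j\mathbb P_j(s_j\le n)\le1/4$.

**Step III: The regret.** Fix $z_0\in\mathcal Z$. For a fresh context, the cost in instance $j$ is $V_j(\hat\pi)=\mathbb E_X[(\hat\pi(X)-z_0)^\top T\theta_j]$, which is at least $-G^*$. For all $z\in\mathcal Z$ and $v\in\mathbb R^d$, the optimal design property gives $|(z-z_0)^\top Tv|\le2\sqrt{2d}\,G\|v\|$. Splitting on $\{s_j\le n\}$ and using (3),
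$$
\frac1N\sum_j\mathbb E_jV_j(\hat\pi)\ge-\frac{G^*}4-2\sqrt{2d}\,G\;\mathbb E_\circ\Big\|\sum_jw_{j,n}\theta_j\Big\|\ge-\frac{G^*}4-2\sqrt2\,dN^{-1/4}G\ge-\frac{G^*}2 .
$$
The average regret is at least $G^*/2\ge\|M^{1/2}T\|_*/3$. ∎

**Remark 1 (Full feedback).** Take $h,y$ attaining $\sigma$ and $\epsilon^2=\tau/40$. Let $Y=\pm y$ with probabilities $(1\pm\epsilon e_1^\top\theta)/2$. For $n\ge d\log N$, Lemma 3 with $M=hh^\top$ gives $\mathcal R\ge c\sigma\sqrt\tau$ under any feedback. Under full feedback, Hoeffding's inequality gives the matching upper bound.

**Lower bound in Theorem 1.** Replacing $S$ by $(S+I/d)/2$ at most halves the objective defining $\Gamma^2$. So we may fix $M\in\mathcal M$ and $S\in\mathcal S$ with $S\succeq I/(2d)$ and $\inf_\mu\operatorname{tr}(MJ_\mu^{-1})\ge\Gamma^2/3$. Here $J_\mu=J_\mu(S)$.

Let $J_*$ minimize $\operatorname{tr}(MJ^{-1})$ over the closure of $\{(J_\mu+J_{\mu_0})/2:\mu\in\mathcal D\}$, with value $\Phi\ge\Gamma^2/3$. First-order optimality gives $\operatorname{tr}(J_*^{-1}MJ_*^{-1}J)\le\Phi$ on that set. Hence $T_*=J_*^{-1}M^{1/2}/\sqrt{2\Phi}$ satisfies
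$$
\operatorname{tr}(T_*^\top J_\mu T_*)\le1\quad(\mu\in\mathcal D),\qquad \|T_*\|^2\le1/\lambda,\qquad \|M^{1/2}T_*\|_*\ge\Gamma/\sqrt6. \tag{4}
$$
We hide this signal under a bounded substitute for Gaussian noise.

**Lemma 4.** For $S\in\mathcal S$ and $0<\epsilon^2\le1/2$, there are random vectors $\zeta,\zeta_\circ$ such that $\zeta$ is symmetric, $\|S^{1/2}\zeta\|_{\mathcal Y}\le2t_{\mathcal Y}$, and
$$
\mathrm{KL}(\zeta+u\,\|\,\zeta_\circ)\le C_0(\epsilon^2+\|u\|^2)\quad\text{whenever }\|u\|^6\le\epsilon^2 .
$$
Here $C_0\ge1$ is universal.

Set $\epsilon^2=\tau/(40C_0)$. Let $P_\theta$ and $P_\circ$ be the laws of
$$
\frac{S^{1/2}\zeta+\epsilon T_*\theta}{4t_{\mathcal Y}}\qquad\text{and}\qquad\frac{S^{1/2}\zeta_\circ}{4t_{\mathcal Y}} .
$$
Since $\|\epsilon T_*\theta\|_{\mathcal Y}\le\epsilon d\sqrt{2/\lambda}\le1$, the law $P_\theta$ is supported on $\mathcal Y$.

Given $A$, let $u$ be the projection of $\epsilon S^{-1/2}T_*\theta$ onto the row space of $AS^{1/2}$. The observation equals $AS^{1/2}(\zeta+u)/(4t_{\mathcal Y})$, and
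$$
\|u\|^2=\epsilon^2\theta^\top T_*^\top J_AT_*\theta\le4d^2\epsilon^2/\lambda .
$$
The condition on $n$ makes $\|u\|^6\le\epsilon^2$. Lemma 4 and data processing give (2) with $K_\mu=T_*^\top J_\mu T_*$. Lemma 3 and (4) then yield $\mathcal R\ge\epsilon\Gamma/(12\sqrt6\,t_{\mathcal Y})$. ∎

**Lower bound in Theorem 2.** Gaussian noise of the required size need not fit inside $\mathcal Y$, so a different construction is needed. Say that $\mathcal Y$ has *exponent* $p\in[1,2]$ if
$$
\mathbb E\Big\|\sum_{i\le m}g_iy_i\Big\|_{\mathcal Y}\le m^{1/p}
$$
for all $m$ and $y_1,\dots,y_m\in\mathcal Y$, where the $g_i$ are independent standard Gaussians. Every $\mathcal Y$ has exponent $1$. The desired bound is thus the case $r=p=1$ of the next result.

**Proposition 1.** Suppose $\mathcal Y$ has exponent $p$, every feedback matrix has at most $r$ rows, and $n\ge d^2\log N$. Then $\mathcal R\ge c_r\gamma_2\sqrt{\tau/D}$, where $c_r>0$ depends only on $r$ and
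$$
D=\log(ed)\ \text{ if }r=1,\qquad D=d^{(r-1)/(p+r-1)}\ \text{ if }r\ge2 .
$$

*Proof.* **Step I: The cost laws.** By Lemma 1 and averaging with $I/d$, choose $M\in\mathcal M$ and $S\in\mathcal S$ with $S\succeq I/(2d)$ and $\|M^{1/2}S^{1/2}\|_*\ge\gamma_2/\sqrt2$. There is a symmetric, finitely supported law $\nu$ of a vector $\xi$ with $S^{1/2}\xi\in\mathcal Y$ and $\mathbb E\xi\xi^\top=I$. It satisfies $\|\xi\|^2\le2d$.

Let $m=\lceil d^{p/(p+r-1)}\rceil$, $a=m^{-1/p}$ and $0<\epsilon\le1/(2d)$. Independently draw

- $\xi_0$ with density $1+\epsilon\theta^\top\xi$ relative to $\nu$;
- $\xi_1,\dots,\xi_m$ from $\nu$;
- $R$ uniformly from $[0,1]$.

Given $\xi_1,\dots,\xi_m$, draw $g\sim N(0,I_m)$ conditioned on $\|a\sum_ig_iS^{1/2}\xi_i\|_{\mathcal Y}\le2$. This event is symmetric and has probability at least $1/2$. Let $P_\theta$ be the law of
$$
Y=\tfrac13S^{1/2}\Big(R\xi_0+a\sum_{i=1}^mg_i\xi_i\Big)\in\mathcal Y .
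$$
Its mean is $\epsilon S^{1/2}\theta/6$. Take $P_\circ=P_0$, under which all expectations below are computed.

For a fixed $A$, the likelihood ratio of $AY$ is $1+\epsilon\theta^\top v$, where $v=\mathbb E[\xi_0\mid AY]$. Bounding KL by $\chi^2$ gives
$$
\mathrm{KL}(AP_\theta\|AP_0)\le\epsilon^2\,\theta^\top\mathbb E[vv^\top]\theta .
$$
It suffices to prove, for all $A$,
$$
\mathbb E\|v\|^2\le C_rD, \tag{5}
$$
where $C_r\ge1$. Lemma 3 then applies with $\epsilon^2=\tau/(40C_rD)$ and gives the claim.

**Step II: Outliers.** Put $t_i=AS^{1/2}\xi_i$ and $B=\sum_{i=1}^mt_it_i^\top$. Call $\xi_0$ an *inlier* if $t_0=B^{1/2}b$ for some $b\in\operatorname{range}(B)$ with $\|b\|\le1$. Otherwise its leverage $t_0^\top(B+t_0t_0^\top)^\dagger t_0$ exceeds $1/2$. The leverages of $t_0,\dots,t_m$ are exchangeable and sum to at most $r$. So $\xi_0$ is an outlier with probability at most $2r/m$. Let $\iota$ be the indicator of an inlier. By Jensen's inequality,
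$$
\mathbb E\|v\|^2\le\frac{8rd}{m}+2\,\mathbb E\big\|\mathbb E[\iota\,\xi_0\mid AY,\iota,\xi_1,\dots,\xi_m]\big\|^2. \tag{6}
$$

**Step III: Inliers.** Fix $\xi_1,\dots,\xi_m$ and let $k=\operatorname{rank}B\le r$. For an inlier, $AY$ is equivalent to the vector $x=Rb+ag'\in\mathbb R^k$. The density of $g'$ is at most twice the standard Gaussian density. Let $f(x\mid\xi_0)$ be the density of $x$, set to zero for outliers.

The coordinates of $\xi_0$ are orthonormal in $L^2(\nu)$. By Bessel's inequality, the last expectation in (6), given $\xi_1,\dots,\xi_m$, equals
$$
\int\frac{\|\mathbb E_\nu[\xi_0f(x\mid\xi_0)]\|^2}{\mathbb E_\nu f(x\mid\xi_0)}\,dx
\le\int\frac{\mathbb E_\nu f(x\mid\xi_0)^2}{\mathbb E_\nu f(x\mid\xi_0)}\,dx
\le\int\max_{\xi_0}f(x\mid\xi_0)\,dx. \tag{7}
$$
If $k=0$, the same argument bounds it by $1$.

Let $\varphi_a$ be the $N(0,a^2I_k)$ density, so that $f\le2\int_0^1\varphi_a(x-sb)\,ds$. There are two cases.

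- If $\|b\|<\|x\|/2$, then $f\le2\varphi_a(x/2)$.
- Otherwise $\|x\|\le2$. The bound $\varphi_a\le a^{-k}$ and integration along the line through $b$ give $f\le4\min\{a^{-k},a^{1-k}/\|x\|\}$.

So (7) is at most $C\log(e/a)$ for $k=1$, and at most $C_ka^{1-k}$ for $k\ge2$. Therefore $\mathbb E\|v\|^2$ is $O(d/m+\log(em))$ when $r=1$, and $O_r(d/m+m^{(r-1)/p})$ when $r\ge2$. Our choice of $m$ gives (5). ∎

## 6. Extension: Several Totals per Context

Suppose the learner chooses $r$ decisions at once and sees their totals under the same $Y$. Then $\operatorname{tr}(SJ_\mu(S))\le r$, so $\Gamma^2\ge\gamma_2^2/r$. If $t_{\mathcal Y}$ is bounded, Theorem 1 shows that $r$ totals save at most a factor $O(r)$ over unrestricted bandit feedback. For other cost sets they can save a power of $d$, and Proposition 1 gives the right power.

**Theorem 3.** Fix $p\in[1,2]$ with conjugate exponent $q$, an integer $r\ge1$, and $K\ge2$. Let $\mathcal Y$ and $\mathcal Z$ be the unit balls of $\ell_p^d$ and $\ell_q^d$, with $d\ge2$. Allow any $r$ totals per context, and suppose $d^2\le n/\log N\le d^K$.

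1. For every $\varepsilon>0$,
$$
c\,d^{\,e(p,r)}\le\frac{\mathcal R^2}{\tau}\le C\,d^{\,e(p,r)+\varepsilon},\qquad e(p,r)=\max\Big\{0,\ \frac2p-1-\frac{r-1}{p+r-1}\Big\}.
$$
2. If $p=r=1$, then $\mathcal R^2/\tau\asymp d/\log d$.

The constants depend only on $p,r,K,\varepsilon$. The upper bounds use fixed logging laws.

For the cube, $e(1,r)=1/r$. For two totals, $e(p,2)=0$ exactly when $p\ge\sqrt2$. Part 2 shows that the logarithm in Theorem 2 cannot be removed.

The upper bounds use scores that are nonlinear in the observed totals. Each sampled coordinate receives a random direction in $\mathbb R^r$. When one coordinate dominates, the direction of the observation identifies it. The proof is in Section EC.3.

## 7. Conclusions

For Euclidean costs, the single quantity $\Gamma$ prices bandit, semi-bandit and full feedback. For general costs, one unrestricted total is priced by $\gamma_2$, up to a logarithm that is necessary. Several totals can be worth polynomially more.

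These results concern expected regret over worst-case classes of a given size, with known logging laws and after a polynomial burn-in. They do not address margin conditions or computation. The price remains open when the decisions are restricted and $t_{\mathcal Y}$ is also large, and for several totals on general cost sets.

# Electronic Companion

## EC.1. Section 4 Omitted Proofs

*Proof of Lemma 1.* Optimizing the scale of $Q$ gives
$$
\gamma_2=\inf_{Q\succ0}\max_{M,S}\tfrac12\big[\operatorname{tr}(SQ)+\operatorname{tr}(MQ^{-1})\big].
$$
The minimax theorem exchanges the two operations. By Cauchy–Schwarz, $\|M^{1/2}S^{1/2}\|_*^2\le\operatorname{tr}(SQ)\operatorname{tr}(MQ^{-1})$. If $M,S\succ0$, both traces equal $\|M^{1/2}S^{1/2}\|_*$ at $Q=S^{-1/2}(S^{1/2}MS^{1/2})^{1/2}S^{-1/2}$. The singular case follows by adding a vanishing multiple of $I$. This proves the first claim.

Under unrestricted bandit feedback, the matrices $J_\mu(S)$ are exactly the $Q\succeq0$ with $\operatorname{tr}(SQ)\le1$. The same computation gives $\Gamma=\gamma_2$. ∎

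*Proof of Lemma 2.* Fix $S\in\mathcal S$ and let $S'=(S+I/d)/2$. Choose $\mu\in\mathcal D$ with $\operatorname{tr}(MJ_\mu(S')^{-1})\le1.1\Gamma^2$. Draw $A$ from $\mu'=(\mu+\mu_0)/2$ and set $W=J_{\mu'}(S')^{-1}J_A(S')$.

Then $\mathbb EW=I$, $\|W\|\le(2/\lambda)(2d)$ and $\mathbb E[WS'W^\top]=J_{\mu'}(S')^{-1}$. Since $S\preceq2S'$ and $J_{\mu'}\succeq J_\mu/2$,
$$
\mathbb E\operatorname{tr}(MWSW^\top)\le4.4\,\Gamma^2 .
$$
The left side is bilinear in $S$ and the law of $(A,W)$. By the minimax theorem, one finite mixture of these laws makes it less than $5\Gamma^2$ for all $S\in\mathcal S$, including $S=yy^\top$. The strict inequality persists in a neighborhood of $M$. Compactness of $\mathcal M$ gives the last claim. ∎

## EC.2. Section 5 Omitted Proofs

*Proof of Lemma 4.* Let $\varphi$ be the standard Gaussian density, and let
$$
\psi(x)=\big(1-\|S^{1/2}x\|_{\mathcal Y}/(2t_{\mathcal Y})\big)_+ .
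$$
By (1), $\psi$ is 1-Lipschitz. By Jensen's inequality, $b=\int\psi^4\varphi\in[1/16,1]$. Give $\zeta$ the density $f=\psi^4\varphi/b$, and give $\zeta_\circ$ the density
$$
f_\circ=(1-\epsilon^2)f+\epsilon^2\varphi\ge(\psi^4+\epsilon^2)\varphi/2 .
$$
Since $|f-f_\circ|\le16\epsilon^2\varphi$, we have $\int(f-f_\circ)^2/f_\circ\le C\epsilon^2$.

Put $\ell(x)=e^{u^\top x-\|u\|^2/2}$. Then
$$
f(x-u)-f(x)=b^{-1}\varphi(x)\big[(\ell(x)-1)\psi(x)^4+\ell(x)\big(\psi(x-u)^4-\psi(x)^4\big)\big].
$$
The last difference is at most $C(\psi(x)^3\|u\|+\|u\|^4)$ in absolute value. Also $\int\ell^2\varphi=e^{\|u\|^2}$ and $\|u\|\le1$. Hence
$$
\int\frac{(f(x-u)-f(x))^2}{f_\circ(x)}\,dx\le C\Big(\|u\|^2+\frac{\|u\|^8}{\epsilon^2}\Big)\le2C\|u\|^2 .
$$
The two estimates bound the $\chi^2$ divergence, and hence the KL divergence. ∎

*Proof of Corollary 1.* (i) A matrix $A$ that reveals coordinate $j$ has $J_A(S)\succeq e_je_j^\top/S_{jj}$. Choose it with probability proportional to $\sqrt{M_{jj}S_{jj}}$, taking a limit if some of these vanish. The objective is then at most
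$$
\Big(\sum_j\sqrt{M_{jj}S_{jj}}\Big)^2\le\operatorname{tr}M\operatorname{tr}S\le\sigma^2 .
$$

(ii) Let $k=\dim\mathcal Z$, and suppose $\Delta=\operatorname{dist}(0,\operatorname{aff}\mathcal Z)>0$. Some unit vector $v$ has $v^\top z=\Delta$ on $\mathcal Z$. With $S=(vv^\top+I/d)/2$ and $\Sigma=\mathbb E_\mu ZZ^\top$, we get $J_\mu(S)\preceq2\Sigma/\Delta^2$.

For $h\in\mathcal H$, we have $h^\top\Sigma^{-1}h=\sup_y(y^\top h)^2/\mathbb E(y^\top Z)^2$. Adding a multiple of $v$ to $y$ centers $y^\top Z$ without changing $y^\top h$. So $h^\top\Sigma^{-1}h=h^\top\operatorname{Cov}(Z)^\dagger h$.

Let $M_0$ be the optimal design matrix of $\mathcal H$. Since $\operatorname{Cov}(Z)/2\in\mathcal M$, we have $\operatorname{tr}(M_0^\dagger\operatorname{Cov}(Z))\le2k$. Cauchy–Schwarz gives $\operatorname{tr}(M_0\operatorname{Cov}(Z)^\dagger)\ge k/2$. Thus $\Gamma^2\ge k\Delta^2/4$.

On the grid, $k=(L-1)^2$ and $\sigma^2\le L-1$. At most $2i$ edges can be used at step $i$, and their coordinates sum to one on $\operatorname{aff}\mathcal Z$. Hence $\Delta^2\ge\sum_{i<L}1/(2i)\ge\frac12\log L$. Theorem 1 gives the price.

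(iii) Let $g$ be standard Gaussian on $\operatorname{span}\mathcal H$. Log a relative interior point $z_0$ and a point $z_0+sg$ with $s>0$ small. The two totals determine $g^\top Y$. Apply the bound for Gaussian IERM with $Q=I$ on that span. ∎

## EC.3. Proof of Theorem 3

Here $\lesssim$ hides constants depending on $p,r,K,\varepsilon$.

**Lower bounds.** The $\ell_p$ ball has exponent $p$, because
$$
\mathbb E\Big\|\sum_ig_iy_i\Big\|_p^p\le\sum_j\Big(\sum_iy_{ij}^2\Big)^{p/2}\le m .
$$
Lemma 1 with $M=d^{-2/q}I$ and $S=I/d$ gives $\gamma_2\ge d^{1/p-1/2}$. Proposition 1 and Remark 1 now give both lower bounds.

Taking $Q=I$ shows that $\gamma_2=d^{1/p-1/2}$. So the upper bound in part 1 for $r=1$ follows from Theorem 2. We prove the other upper bounds in four steps.

**Step I: Reduction to scores.** Suppose a fixed logging law gives an estimate $\hat c(z)$ of $y^\top z$ with bias at most $b$ and second moment at most $v$, for all $y\in\mathcal Y$ and $z\in\mathcal Z$. Clipping it at $\pm\sqrt{v/\tau}$ adds bias at most $\sqrt{v\tau}$. By Bernstein's inequality and a union bound, minimizing the clipped empirical cost over $\Pi$ has expected regret $O(b+\sqrt{v\tau})$. It therefore suffices to obtain the claimed second moments with $b\lesssim d^{-K/2}$.

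**Step II: Poisson designs.** Let $\varrho$ be a finite symmetric measure on $\mathbb R^r$. For each coordinate $j$, independently draw a Poisson process of marks $u$ with intensity $\varrho$. Let column $j$ of $A$ be the sum of its marks. After rescaling the rows, this design is feasible and reveals
$$
O=\sum_{(j,u)}y_ju .
$$
Let $\phi(u,x)$ be odd in each argument, and put $\hat c=\sum_{(j,u)}z_j\phi(u,O)$. The Mecke formula (Last and Penrose 2017, Chapter 4) evaluates the expected sum over one point, or two distinct points, by adding those points to the process and integrating against the intensity. It gives
$$
\mathbb E\hat c=\sum_jz_j\int\mathbb E\,\phi(u,y_ju+O)\,\varrho(du), \tag{8}
$$
$$
\mathbb E\hat c^2\le\sum_jz_j^2\int\mathbb E\,\phi(u,y_ju+O)^2\varrho(du)+\iint\|\partial_u\partial_{u'}F_{u,u'}\|_\infty\,\varrho(du)\varrho(du'). \tag{9}
$$
Here $F_{u,u'}(x)=\phi(u,x)\phi(u',x)$, and $\partial_u$ is the derivative in $x$ along $u$.

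To see the second term, note that two distinct points contribute $z_jz_{j'}F_{u,u'}(y_ju+y_{j'}u'+O)$. Averaging over the signs of $u$ and $u'$ produces a mixed second difference. It is at most $|z_jy_j|\,|z_{j'}y_{j'}|\,\|\partial_u\partial_{u'}F_{u,u'}\|_\infty$, and $\sum_j|z_jy_j|\le1$.

Fix a smooth even $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\chi_0(t)=t\,\omega(t)$, and $\chi_k(t)=t(\omega(t)-\omega(2t))$ for $k\ge1$.

**Step III: Part 1 for $r\ge2$.** Sort the coordinates of $z$ by decreasing magnitude. For $s=1,2,4,\dots\le d$, the block of ranks $s,\dots,2s-1$ has at most $s$ entries, each at most $s^{-1/q}$ in magnitude.

For each $s$, use the scales $\rho_k=2^ks^{-1/p}$, from $k=0$ to the first $k$ with $\rho_k\ge1$. Then $\sum_k\rho_k\chi_k(t/\rho_k)=t$ on $[-1,1]$. This splits $y^\top z$ into $O(\log^2d)$ pieces
$$
\sum_{j\in\text{block }s}z_j\,\rho_k\chi_k(y_j/\rho_k).
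$$
Fix one piece and write $\rho=\rho_k$. Set
$$
E=s\rho^p\in[1,4d],\qquad \delta=E^{-1/(p+r-1)},\qquad \beta=d^{-\varepsilon/2},\qquad \alpha=\beta(\delta\rho)^p .
$$
Let $\varrho$ be $\alpha$ times the uniform law on the unit sphere. This design does not depend on $z$. Use $\phi=\psi/\alpha$, where
$$
\psi(u,x)=\rho\,\chi_k(u^\top x/\rho)\;\omega\big(\|x-uu^\top x\|/(\delta\rho)\big).
$$
Then $\psi(u,y_ju)=\rho\chi_k(y_j/\rho)$. The marks are symmetric and $p\le2$, so
$$
\mathbb E\|O\|^p\le\mathbb E\Big(\sum_{(j,u)}y_j^2\Big)^{p/2}\le\alpha. \tag{10}
$$

*Second moment.* For $u$ uniform on the sphere, we claim
$$
\mathbb E\,\psi(u,y_ju+O)^2\lesssim\rho^{2-p}\big(|y_j|^p+\alpha\delta^{r-1}\big).
$$
If $k=0$, then $\delta=1$, and the claim follows from $\psi(u,x)^2\lesssim\rho^{2-p}\|x\|^p$ and (10). If $k\ge1$ and $|y_j|\ge\rho/4$, it follows from $|\psi|\le2\rho$. In the remaining case, $\psi\ne0$ requires that $\|O\|\ge\rho/4$ and that $u$ lie within angle $O(\delta)$ of $\pm O$. By (10), this has probability $\lesssim\alpha\rho^{-p}\delta^{r-1}$.

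Since $s\delta^{r-1}=(\delta\rho)^{-p}$, the first term of (9) is
$$
\lesssim s^{-2/q}\rho^{2-p}\big(\alpha^{-1}+s\delta^{r-1}\big)\lesssim\beta^{-1}E^{\frac{p}{p+r-1}-\frac2q}\lesssim d^{\,e(p,r)+\varepsilon/2}.
$$
In the second term, $\psi(u,\cdot)\psi(u',\cdot)$ vanishes unless $u'$ is within angle $O(\delta)$ of $\pm u$. In that case each derivative along $u$ or $u'$ costs a factor $O(1/\rho)$. So the second term is $O(1)$.

*Bias.* We use Richardson extrapolation of a fixed order $m$. For $i=1,\dots,m$, form the same estimate with $i\alpha$ in place of $\alpha$. Its observation has the law of $O_1+\dots+O_i$, a sum of independent copies of $O$. Combine these estimates with weights $(-1)^{i+1}\binom mi$.

Write $\nabla_of(x)=f(x+o)-f(x)$. By (8), the combined bias is, up to sign,
$$
\sum_{j\in\text{block }s}z_j\,\mathbb E\big[\nabla_{O_1}\cdots\nabla_{O_m}\psi(u,\cdot)\big](y_ju).
$$
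Each expectation vanishes at $y_j=0$ by symmetry. The derivatives of $\partial_u\psi$ of order $l$ are $O((\delta\rho)^{-l})$. So the derivative of the expectation in $y_j$ is
$$
\lesssim\big(\mathbb E\|O\|/(\delta\rho)\big)^m\le\beta^{m/p}.
$$
Choose $m$ with $\beta^{m/p}\le d^{-K}$. The bias of the piece is then $O(d^{-K})$.

Finally, in each round pick one of the $O(\log^2d)$ triples $(s,k,i)$ uniformly at random. Multiply its weighted estimate by the number of triples. The result has bias $O(d^{-K}\log^2d)$ and second moment $O(d^{\,e(p,r)+\varepsilon/2}\log^4d)$. Step I proves part 1.

**Step IV: Part 2.** Put $\beta=d^{-1/2}$ and $L=d^{1/3}$. For $1\le|u|\le L$, use
$$
\varrho(du)=\beta|u|^{-5/2}du,\qquad \phi(u,x)=\frac{|u|^{3/2}}{2\beta\log L}\,\chi_0(x/u).
$$
By (8), the mean is $\sum_jz_j\,\mathbb E\chi_0(y_j+O/u)$, where $u$ has density $1/(2|u|\log L)$. We have $\chi_0(y_j)=y_j$ and $\mathbb E|O|\le4\beta$. The extrapolation of Step III, with $i\beta$ in place of $\beta$ and order $m\ge2K$, makes the bias $O(d^{-K})$. It changes the second moment by only a constant factor.

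Averaging over the signs of the marks and using concavity,
$$
\mathbb E\min\{1,O^2/u^2\}\le\sum_j\int\min\{1,y_j^2w^2/u^2\}\,\varrho(dw)\lesssim\beta|u|^{-3/2}\sum_j|y_j|^{3/2}\le\beta|u|^{-3/2}.
$$
Since $\chi_0(t)^2\le4\min\{1,t^2\}$, the first term of (9) is
$$
\lesssim\frac1{\beta\log^2L}\int_1^Lu^{1/2}\big(1+d\beta u^{-3/2}\big)\,du\lesssim\frac{L^{3/2}}{\beta\log^2L}+\frac d{\log L}\lesssim\frac d{\log d}.
$$
For $|u|\le|u'|$, the function $\chi_0(x/u)\chi_0(x/u')$ is supported on $|x|\le2|u|$. There $|\chi_0(x/u')|\le2|u/u'|$, so the second derivative of the product is $O(1/|uu'|)$. The second term of (9) is therefore $O(1)$. Step I gives $\mathcal R^2\lesssim\tau d/\log d$. ∎
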